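# The Smallest Core for PoLAR: A Sharp Threshold for Uniformly Linear Descent in Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

PoLAR writes a low-rank update as $X\Theta Y^\top$, with Stiefel factors and an unconstrained core $\Theta$, and converges linearly on matrix factorization. We determine how far the core can be shrunk. For targets of rank $k\ge2$ and fixed dimensions, the threshold is $k(k+1)/2$ parameters. Suppose the core ranges over a closed semialgebraic manifold of smaller dimension. Then every method that obeys two sufficient-decrease inequalities and depends continuously on the target needs $\Omega(1/\epsilon)$ iterations, with constant probability, in the worst case over well-conditioned targets. At the threshold, Riemannian gradient descent (RGD) with a symmetric core and an aligned random initialization needs $O(\log(1/\epsilon))$ iterations. For the diagonal core of SVD-type adapters, randomly initialized RGD with a small constant step has worst-case complexity $\Theta(1/\epsilon)$ over targets of bounded condition number, although it converges linearly on each fixed target almost surely.

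## 1 Introduction

Low-rank adapters (Hu et al., 2022) differ in how they parameterize the weight update. AdaLoRA (Zhang et al., 2023) imitates the SVD and places a diagonal matrix between two nearly orthonormal factors. PoLAR (Lion et al., 2025) uses two Stiefel factors and a full $r\times r$ matrix, which we call the *core*. On overparameterized matrix factorization, Lion et al. prove that RGD reaches loss $\epsilon$ in $O(\log(1/\epsilon))$ iterations. Their constants depend on the dimensions and the condition number, but not on the gaps between singular values.

Lion et al. regard the unconstrained core as crucial. They cite experiments in which a diagonal core converges poorly, and suggest non-strict saddles as a possible cause. Their theorem leaves open whether the $r^2$ parameters are needed. A diagonal core already represents every target, so the question is about optimization and not expressiveness.

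We answer it on the same matrix factorization problem, for targets of rank $k$.

❖ **A lower bound for all small cores.** With fewer than $k(k+1)/2$ core parameters, every descent method in the sense of Definition 1 needs $\Omega(1/\epsilon)$ iterations in the worst case. The hard targets have condition number tending to one (Theorem 1).

❖ **The exact rate of the diagonal core.** Randomly initialized RGD with a small constant step avoids all saddles almost surely, and its asymptotic rate is set by the smallest spectral gap. In fixed dimensions and at bounded condition number, its worst-case complexity is $\Theta(1/\epsilon)$ (Theorem 2).

❖ **A matching construction.** With a symmetric core and an aligned initialization, RGD has a gap-free linear rate. The threshold $k(k+1)/2$ is therefore attained (Theorem 3).

**Notation.** The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Tuples of matrices carry the Frobenius norm. We write $\mathsf{St}(m,r)$ for the Stiefel manifold and $\mathsf O(j)$ for the orthogonal group. The symmetric, skew and off-diagonal parts of a matrix are $\mathsf{Sym}$, $\mathsf{Skew}$ and $\mathsf{off}$. Unspecified constants $c,C>0$ may change between lines.

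### 1.1 Related Work

**Three-factor parameterizations.** Mishra et al. (2014) compared diagonal and symmetric cores numerically. The closest theoretical result is Proposition 2.10 of Levin et al. (2025). It shows that the diagonal lift preserves local minima and stationary points exactly where the diagonal entries are nonzero and distinct in absolute value. It also treats the symmetric lift. That result concerns two particular landscapes and gives no iteration bounds. We cover all cores below the threshold and follow the algorithm from its initialization.

**Rates for matrix factorization.** Wei et al. (2025) extend the PoLAR analysis to matrix sensing. Wei et al. (2026) obtain a $\kappa^2$ dependence for positive semidefinite (PSD) targets through a surrogate gradient. Both leave the symmetric core unrestricted. Xiong et al. (2024) prove an $\Omega(1/\sqrt\epsilon)$ bound for gradient descent on the overparameterized symmetric Burer–Monteiro factorization. Their bound holds for a fixed target, whereas ours is a worst case over targets.

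**Diagonalizing flows.** Gradient flows for the off-diagonal norm go back to Chu and Driessel (1990). Li and Feng (2026) prove almost sure convergence in the square symmetric case with separated eigenvalues, using strict saddles. Our rectangular problem also has non-strict saddles, and our upper bound is uniform in the gaps. The count $k(k+1)/2$ is the one behind the noncrossing rule of von Neumann and Wigner (1929).

## 2 Shrinking the Core of PoLAR

### 2.1 Core Spaces and Descent Methods

Fix $2\le k\le r\le\min\{m,n\}$. A *target* is a matrix $A\in\mathbb R^{m\times n}$ of rank $k$ with $\|A\|\le1$. A *core space* $\mathcal C\subset\mathbb R^{r\times r}$ is a closed semialgebraic smooth submanifold, for example a linear subspace. Its dimension is $d$. We consider

$$\min_{z=(X,\Theta,Y)}\ f_A(z):=\tfrac12\|X\Theta Y^\top-A\|_F^2,\qquad z\in\mathsf{St}(m,r)\times\mathcal C\times\mathsf{St}(n,r).\tag{1}$$

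For iterates $z_t$, put $f_t=f_A(z_t)$ and $T_\epsilon(A)=\inf\{t:f_t\le\epsilon\}$.

> **Algorithm 1 (RGD for a linear core space).** Given $X_0,Y_0$, repeat for $t=0,1,\dots$
>
> 1. Set $M_t=X_t^\top AY_t$, and let $\Theta_t$ be its orthogonal projection onto $\mathcal C$.
> 2. Set $E_t=X_t\Theta_tM_t^\top-AY_t\Theta_t^\top$ and $F_t=Y_t\Theta_t^\top M_t-A^\top X_t\Theta_t$.
> 3. Set $X_{t+1}=(X_t-\eta_tE_t)(I+\eta_t^2E_t^\top E_t)^{-1/2}$, and update $Y_t$ in the same way with $F_t$.

Here $E_t,F_t$ are the gradients in the canonical metric (Edelman et al., 1998). For $\mathcal C=\mathbb R^{r\times r}$ this is the algorithm analyzed by Lion et al. Our lower bound applies to a much larger class.

**Definition 1 (Descent Method).** A descent method maps a random seed and a target measurably to a feasible sequence $(z_t)$, subject to two conditions.

**(D)** There are constants $a,h>0$ such that

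$$f_t-f_{t+1}\ge a\,\|\operatorname{grad}f_A(z_t)\|_F\,\|z_{t+1}-z_t\|_F,\qquad f_t-f_{t+1}\ge h^{-1}\|X_{t+1}-X_t\|_F^2 .$$

**(C)** Fix a column space and a row space. For almost every seed, each $z_t$ depends continuously on the target among targets with these spaces.

The gradient in (D) uses the embedded metric, and the first inequality is that of Absil et al. (2005). The method may use all of $A$, even to initialize. Condition (C) prevents it from starting at an SVD of $A$.

**Lemma 1 (Descent).** *Let $g_t^2=\|E_t\|_F^2+\|F_t\|_F^2$. If $\eta_t\|\Theta_t\|\le1/4$, then Algorithm 1 satisfies*

$$f_t-f_{t+1}\ge\tfrac14\eta_tg_t^2,\qquad \|(X_{t+1},Y_{t+1})-(X_t,Y_t)\|_F\le\eta_tg_t,$$

$$M_{t+1}=M_t-\eta_t(E_t^\top AY_t+X_t^\top AF_t)+\Xi_t,\qquad\|\Xi_t\|_*\le\eta_t^2g_t^2 .$$

*In particular, (D) holds with $a=1/7$ and $h=4\sup_t\eta_t$.*

We have $\|\Theta_t\|\le1$ for diagonal, symmetric and full cores, and $\|\Theta_t\|\le\sqrt k$ for every linear core space.

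### 2.2 Small Cores Converge Slowly

A $2\times2$ example shows the mechanism. Let $R(\cdot)$ denote a plane rotation. Every $2\times2$ matrix has the form $B=c_+R(u)+c_-\operatorname{diag}(1,-1)R(v)$, and

$$\tfrac12\|\mathsf{off}(R(\phi)^\top BR(\psi))\|_F^2=c_+^2\sin^2(u+\psi-\phi)+c_-^2\sin^2(v+\psi+\phi).\tag{2}$$

For $B=\operatorname{diag}(\sigma_1,\sigma_2)$ we have $c_\pm=(\sigma_1\pm\sigma_2)/2$. A diagonal core must turn its factors through a constant angle to remove a loss of order $(\sigma_1-\sigma_2)^2$. A symmetric core absorbs the same loss without turning them.

In general, let a target $A_0$ have distinct nonzero singular values $s_j$ with multiplicities $k_j$, and put $D(A_0)=\sum_jk_j(k_j+1)/2$.

**Theorem 1 (Lower Bound).** *Let $\|A_0\|<1$. Suppose that $d<D(A_0)$, or that $\mathcal C$ consists of diagonal matrices and some $k_j\ge2$. For every descent method and every $p<1/2$ there is $c>0$ with the following property. For every sufficiently small $\epsilon$, some target $A$ with $\|A-A_0\|_F\le\sqrt\epsilon/c$ satisfies*

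$$\mathbb P\big(T_\epsilon(A)\ge c/\epsilon\big)\ge p .$$

*If the method drives the loss on $A_0$ to zero almost surely, any $p<1$ is allowed.*

When all nonzero singular values of $A_0$ equal $3/4$, we have $D(A_0)=k(k+1)/2$. The theorem then covers every core space of smaller dimension, whatever the adapter rank $r$. For a diagonal core, two close singular values suffice.

The main step of the proof is a Łojasiewicz inequality that survives perturbation of the target. It shows that the iterates reach a plateau before they have adapted to the perturbation.

The bound also holds for the symmetric problem $X\Theta X^\top\approx A$. It holds as well when the Stiefel constraints are replaced by an orthogonality penalty as in AdaLoRA, with accuracy measured in the penalized objective (Appendix C.3).

### 2.3 The Exact Rate of the Diagonal Core

Let $\Delta_A$ be the smallest distance between two distinct elements of $\{0,\sigma_1(A),\dots,\sigma_k(A)\}$.

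**Theorem 2 (Diagonal Core).** *Let $m>k$. Run Algorithm 1 with the diagonal core, a constant step $0<\eta\le1/10$, and independent uniform $X_0,Y_0$.*

*(i) For every target, almost surely $f_t\to0$ and $\limsup_tf_t^{1/t}=(1-\eta\Delta_A^2)^2$.*

*(ii) Let $\|A_0\|<1$, and let $A_0$ have a singular value $s>0$ of multiplicity two. Split it into $s\pm\Delta/2$, keeping the singular vectors. For the resulting targets and every $b\in(0,1)$,*

$$\liminf_{\Delta\to0}\ \mathbb P\Big(f_t>\frac{b^2\Delta^2}{16}\ \text{ for all }t\le\frac{b^2}{64\eta\Delta^2}\Big)\ge1-b .$$

*(iii) For every $\kappa\ge1$ and $p<1$ there is $C=C(m,n,r,k,\eta,\kappa,p)$ such that every target with $\sigma_k(A)\ge1/\kappa$ satisfies $\mathbb P(f_t\le C/t\text{ for all }t\ge1)\ge p$.*

For any $\kappa>1$ and any fixed confidence, parts (ii) and (iii) give worst-case complexity $\Theta(1/\epsilon)$. Part (i) shows that saddles, strict or not, trap only a null set. The loss of the uniform linear rate comes from close singular values.

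The result also bears on the stable rank $\mathsf{sr}(A)=\|A\|_F^2/\|A\|^2$, which PoLAR was designed to raise. If $\|A\|=1$ and the nonzero singular values are simple, then $\sigma_i\le1-(i-1)\Delta_A$. Summing and using $\sigma_i^2\le\sigma_i$ gives

$$\Delta_A\le \frac{2\,(k-\mathsf{sr}(A))}{k(k-1)}.$$

Among such targets, nearly maximal stable rank forces a slow rate for the diagonal core.

## 3 A Minimal Core with Linear Convergence

Now let $\mathcal C$ be the symmetric matrices. This lift degenerates where two eigenvalues of $\Theta$ sum to zero (Levin et al., 2025), so we start from a PSD core.

Sample $X_0$ and $\tilde Y_0$ uniformly and independently. Set $Y_0=\tilde Y_0Q$, where the orthogonal matrix $Q$ makes $X_0^\top A\tilde Y_0Q$ symmetric PSD. This *aligned initialization* costs one $r\times r$ polar decomposition and leaves both random subspaces unchanged. On the kernel of $X_0^\top A\tilde Y_0$, choose $Q$ by a rule that depends only on the left and right kernels. Then (C) holds.

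**Theorem 3 (Symmetric Core).** *Let $\kappa=1/\sigma_k(A)$, and let $\lambda_t$ be the $k$-th largest eigenvalue of $\Theta_t$. With the aligned initialization and $\eta_t=\lambda_t/(8k)$, Algorithm 1 is a descent method. Almost surely, for all $\epsilon\le1$,*

$$T_\epsilon(A)\le\frac{100k\kappa}{\lambda_0^2}+512k^{3/2}\kappa^4+256k\kappa^3\log\frac1\epsilon+3 .$$

*For every $\tau\in(0,1)$, with probability at least $1-4\tau$,*

$$\lambda_0\ge\frac{\tau^4(r-k+1)^2}{4e^2\kappa r\sqrt{mn}}.$$

At fixed confidence, this bound is no larger in order than Theorem 1 of Lion et al., and it also covers $r=k$. Taking $r=k$ gives the threshold.

**Corollary 1 (Threshold).** *Call a descent method uniformly linear if, for some $C$, we have $\mathbb P(T_\epsilon(A)\le C\log(1/\epsilon))\ge2/3$ for all $\epsilon\le1/2$ and all targets with $\sigma_k(A)\ge1/2$. Over all $r\ge k$, the smallest dimension of a core space that admits such a method is $k(k+1)/2$.*

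## 4 Conclusion and Future Work

On matrix factorization, the skew-symmetric part of PoLAR's core can be dropped once the initialization is aligned. Below $k(k+1)/2$ parameters, the worst-case complexity of descent methods jumps from logarithmic to at least $1/\epsilon$. Two questions remain open: whether the threshold is attained from an initialization that ignores the target, and how the constant in Theorem 2(iii) grows with the dimension.

## A Limitations

The lower bounds are asymptotic in $\epsilon$ for fixed dimensions, and the hard target depends on $\epsilon$. The constants in Theorems 1 and 2(iii) are not explicit. Definition 1 does not in general cover momentum, Adam, landing methods or exact Jacobi rotations. We make no claim about fine-tuning accuracy.

## B Useful Facts

### B.1 Cited Results

**(F1)** Semialgebraic maps do not increase dimension. For a nonempty semialgebraic set $\mathcal A$, we have $\dim(\overline{\mathcal A}\setminus\mathcal A)<\dim\mathcal A$. A semialgebraic family of nonempty sets has a semialgebraic selection. A bounded semialgebraic function on $(0,s_0)$ has a convergent Puiseux expansion at $0$ (Bochnak et al., 1998).

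**(F2)** For an analytic function on a compact analytic manifold, every gradient-flow trajectory converges. So does every sequence that satisfies the first inequality of (D) and moves only when the function decreases (Absil et al., 2005).

**(F3)** Suppose a smooth map is a local diffeomorphism at a fixed point where its derivative has an eigenvalue of modulus greater than one. The points whose orbits stay in a small neighborhood of that fixed point form a null set (Shub, 1987, Theorem III.7). If preimages of null sets are null, a countable covering shows that almost no orbit converges to any such point (Lee et al., 2019).

**(F4)** A standard Gaussian $k\times r$ matrix with $2\le k\le r$ has $\sigma_k\ge\tau(r-k+1)/(e\sqrt r)$ with probability at least $1-\tau$, for $\tau\in(0,1)$ (Halko et al., 2011, Proposition A.3).

### B.2 Proof of Lemma 1

Drop the index $t$ and mark the next iterate by $+$. With $G=\nabla_Xf_A$, we have

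$$E=(I-XX^\top)G+2X\,\mathsf{Skew}(X^\top G).$$

Hence $X^\top E$ is skew, $\langle G,E\rangle\ge\frac12\|E\|_F^2$, and the embedded gradient in $X$ has norm at most $\|E\|_F$. The same holds for $Y$. The gradient in $\Theta$ vanishes.

The singular values of $X-\eta E$ are at least one. So $X^+$ is its projection onto the spectral-norm unit ball, which gives $\|X^+-X\|_F\le\eta\|E\|_F$. Also

$$\|X^+-X+\eta E\|_*=\operatorname{Tr}\big((I+\eta^2E^\top E)^{1/2}-I\big)\le\tfrac12\eta^2\|E\|_F^2 .$$

Expanding $M^+$ yields $\|\Xi\|_*\le\frac12\eta^2g^2+\eta^2\|E\|_F\|F\|_F\le\eta^2g^2$.

At fixed $\Theta$, the loss changes by

$$-\langle\Theta,M^+-M\rangle\le-\tfrac12\eta g^2+\|\Theta\|\eta^2g^2\le-\tfrac14\eta g^2 .$$

Updating $\Theta$ lowers it further. Finally, $\|\Theta^+-\Theta\|_F\le\|M^+-M\|_F\le\sqrt2\eta g$. Thus $\|z^+-z\|_F\le\sqrt3\eta g$, and (D) follows. ∎

## C Proofs for Small Cores

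Let $A_0=U\Sigma V^\top$ be a compact SVD. Let $\mathbb S$ be the space of block-diagonal symmetric matrices with block sizes $k_j$, so that $\dim\mathbb S=D(A_0)$. For $S\in\mathbb S$ with $\|S\|_F=1$, put $A_\delta=A_0+\delta USV^\top$. Write $W=X\Theta Y^\top$ and $\rho_t=\sqrt{2f_t}$.

### C.1 Two Geometric Lemmas

The first lemma adapts the curve-selection proof of the Łojasiewicz inequality (Kurdyka, 1998) to a moving target.

**Lemma 2 (Robust Gradient Inequality).** *There are $c,\bar\rho>0$ and $\alpha\in(0,1]$ such that, for every feasible $z$ and every matrix $A$, with $\rho=\|W-A\|_F$,*

$$2\|A-A_0\|_F\le\rho\le\bar\rho\quad\Longrightarrow\quad\|\operatorname{grad}f_A(z)\|_F\ge c\rho^{2-\alpha}.$$

*Proof.* For $0<s\le1$, consider the pairs $(z,A)$ with $\|W-A\|_F=s$ and $\|A-A_0\|_F\le s/2$. These sets are compact and uniformly bounded, because $\mathcal C$ is closed and $\|\Theta\|_F=\|W\|_F$. They form a semialgebraic family. So they are either empty for all small $s$, and there is nothing to prove, or nonempty for all small $s$.

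In the second case, choose a semialgebraic curve $(z(s),A(s))$ that attains the smallest gradient norm $\mu(s)$. Its Puiseux expansion gives $\|z'(s)\|_F\le Cs^{\alpha-1}$ for some $\alpha\in(0,1]$. Since $\|A(s)-A_0\|_F\le s/2$, it also gives $\|A'(s)\|_F\le\frac12+o(1)$. Differentiating $f_{A(s)}(z(s))=s^2/2$, we obtain

$$s=\langle\operatorname{grad}f_A,z'\rangle-\langle W-A,A'\rangle\le C\mu(s)s^{\alpha-1}+\big(\tfrac12+o(1)\big)s .$$

Hence $\mu(s)\ge cs^{2-\alpha}$ for small $s$. ∎

Consider a step on the target $A_\delta$, $\delta\ge0$, with $2\delta\le\rho_t\le\bar\rho$ and $\rho_t>0$. Combine Lemma 2 with (D), the bound $f_t-f_{t+1}\le\rho_t(\rho_t-\rho_{t+1})$, and the concavity of $\rho^\alpha$. With $L=1/(ac\alpha)$, this gives

$$\|z_{t+1}-z_t\|_F\le L(\rho_t^\alpha-\rho_{t+1}^\alpha).\tag{3}$$

Next choose a polynomial $q$ with $q(0)=0$, $q(s_j^2)=0$ and $q'(s_j^2)=1/(2s_j)$. The set $\mathcal K=\{q(\Theta\Theta^\top):\Theta\in\mathcal C\}$ is semialgebraic of dimension at most $d$.

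**Lemma 3 (Rigidity).** *Let $X_*\in\mathsf{St}(m,r)$ and $\Phi_*=U^\top X_*$. If $\rho=\|W-A_\delta\|_F\le2\delta\le1$, then*

$$\operatorname{dist}(\delta\,\Phi_*^\top S\Phi_*,\mathcal K)\le\rho+2\delta\|X-X_*\|_F+C\delta^2 .$$

*Proof.* The derivative of a matrix polynomial is given by divided differences. Those of $q$ between distinct eigenvalues of $A_0A_0^\top$ vanish. The derivative of $WW^\top$ at $A_0$ has a zero block on $\ker A_0^\top$. Therefore

$$q(WW^\top)=U\,\Pi\big(U^\top(W-A_0)V\big)U^\top+O(\|W-A_0\|_F^2),$$

where $\Pi$ is the orthogonal projection onto $\mathbb S$. It follows that $\|q(WW^\top)-\delta USU^\top\|_F\le\rho+C\delta^2$.

Now use $X^\top q(WW^\top)X=q(\Theta\Theta^\top)\in\mathcal K$ and $\|X^\top USU^\top X-\Phi_*^\top S\Phi_*\|_F\le2\|X-X_*\|_F$. ∎

### C.2 The Plateau

Fix a seed for which (C) holds and the loss on $A_0$ tends to zero. By (3), the $X$-iterates of that run converge to some $X_*$; by (D), they stop moving if the loss reaches zero. The span of $X_*$ contains that of $U$, so $\Phi_*\Phi_*^\top=I_k$. Define

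$$\beta(S)=\liminf_{\delta\downarrow0}\ \delta^{-1}\operatorname{dist}(\delta\,\Phi_*^\top S\Phi_*,\mathcal K).$$

**Lemma 4 (Plateau).** *If $0<b<\min\{1,\beta(S)\}$, then for all sufficiently small $\delta$ the run on $A_\delta$ with the same seed satisfies*

$$f_t>b^2\delta^2/8\qquad\text{for all }t\le b^2/(32h\delta^2).$$

*Proof.* Choose $\xi>0$ with $4\xi<\beta(S)-b$. Choose $t_0$ such that the run on $A_0$ has

$$\|X_{t_0}-X_*\|_F<\xi,\qquad\rho_{t_0}<\bar\rho,\qquad L\rho_{t_0}^\alpha<\xi.$$

By (C), the run on $A_\delta$ satisfies the same inequalities for small $\delta$.

Let $t_1\ge t_0$ be the first time with $\rho_{t_1}<2\delta$. If there is none, we are done by monotonicity. Otherwise, summing (3) gives $\|X_{t_1}-X_*\|_F<2\xi$.

For $0\le t-t_1\le b^2/(32h\delta^2)$, the second inequality of (D) and Cauchy–Schwarz give

$$\|X_t-X_{t_1}\|_F\le\sqrt{(t-t_1)hf_{t_1}}\le b/4 .$$

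By Lemma 3, $\rho_t\ge\delta(\beta(S)-b/2-4\xi-o(1))>b\delta/2$, uniformly over these $t$. Monotonicity extends the bound to earlier times. ∎

### C.3 Proof of Theorem 1

We first show that $\beta(S)>0$ for almost every unit $S$. The map $S\mapsto\Phi_*^\top S\Phi_*$ is injective, and the zero set of $\beta$ is a cone.

Suppose $d<D(A_0)$. If $\beta(S)=0$, then $(0,\Phi_*^\top S\Phi_*)$ lies in $\overline{\mathcal A}\setminus\mathcal A$, where

$$\mathcal A=\{(\delta,H):\delta>0,\ \delta H\in\mathcal K\}.$$

Since $\dim\mathcal A\le d+1$, fact (F1) places the zero set of $\beta$ in a semialgebraic set of dimension at most $d<\dim\mathbb S$.

Suppose instead that the cores are diagonal and some $k_j\ge2$. Then $\beta(S)=0$ forces $\Phi_*^\top S\Phi_*$ to be diagonal. Because $\Phi_*\Phi_*^\top=I$, the matrices $S$ with this property form a commuting subspace. Its dimension is at most $k<D(A_0)$.

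Let $\mathcal E$ be the event that the loss on $A_0$ tends to zero. By Fubini's theorem, we can fix a deterministic $S$ with $\beta(S)>0$ almost surely on $\mathcal E$.

If $\mathbb P(\mathcal E^c)>p$, then $\mathbb P(T_\epsilon(A_0)=\infty)\ge p$ for small $\epsilon$, and we take $A=A_0$.

Otherwise $\mathbb P(\mathcal E)>p$, under either hypothesis on $p$. Choose $b\in(0,1)$ with $\mathbb P(\mathcal E\cap\{\beta(S)>b\})>p$, and set $\delta=\sqrt{8\epsilon}/b$. For small $\epsilon$, Lemma 4 and Fatou's lemma give $T_\epsilon(A_\delta)\ge b^4/(256h\epsilon)$ with probability at least $p$. ∎

**Extensions.** For PSD targets and the model $X\Theta X^\top$, the proof is unchanged with $Y=X$ and $V=U$.

For the penalized model, let $X,Y$ be unconstrained and add $\frac\omega2(\|X^\top X-I\|_F^2+\|Y^\top Y-I\|_F^2)$ to $f_A$, with $\omega>0$. Put $\rho=\sqrt{2f_A}$. The proof of Lemma 2 still applies, since small sublevel sets are compact and $\|W-A\|_F\le\rho$. The polar factors of $X,Y$ are within $\rho/\sqrt\omega$ of $X,Y$. Applying the proof of Lemma 3 to them replaces $\rho$ by $C\rho$ in its conclusion. Only the constants in Lemma 4 change.

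## D Proofs for the Diagonal Core

Write $w=(X,Y)\in\mathcal P=\mathsf{St}(m,r)\times\mathsf{St}(n,r)$, and let $x_i,y_i$ be the columns. Algorithm 1 iterates an analytic map $\mathcal T$, which is RGD for

$$\ell(w)=\tfrac12\|A\|_F^2-\tfrac12\sum_i\theta_i^2,\qquad\theta_i=x_i^\top Ay_i .$$

Changing the sign of a column $y_i$ commutes with $\mathcal T$. We may therefore take $\theta_i\ge0$ at any point under study. We write $|\cdot|$ for Euclidean norms.

### D.1 Two Dynamical Lemmas

These lemmas are versions of the stable manifold and asymptotic phase theorems (Irwin, 1970; Hirsch et al., 1977). We prove the forms we need.

**Lemma 5 (Fast Convergence Is Rare).** *Let $\mathcal T$ be a smooth map of $\mathcal P$ under which preimages of null sets are null. Let $\mathcal S$ be a compact submanifold of fixed points, and let $\lambda\in(0,1)$. Suppose that at each point of $\mathcal S$, the derivative $D\mathcal T$ is real diagonalizable and has fewer than $\dim\mathcal P-\dim\mathcal S$ eigenvalues of modulus at most $\lambda$. Then almost no orbit satisfies $|w_t-y|=O(\lambda^t)$ for some $y\in\mathcal S$.*

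*Proof.* Work in a chart at $y_0\in\mathcal S$. Choose $\lambda'\in(\lambda,1)$ such that $J=D\mathcal T(y_0)$ has no eigenvalue with modulus in $(\lambda,\lambda']$. Let $\mathcal B$ be the Banach space of sequences $(e_t)$ with norm $\sup_t\lambda'^{-t}|e_t|$.

The map $(y,e)\mapsto(e_{t+1}-\mathcal T(y+e_t)+y)_t$ is $C^1$ from a neighborhood of $(y_0,0)$ in $\mathcal S\times\mathcal B$ to $\mathcal B$. Indeed, $\mathcal T(y+e_t)-y$ is a smooth matrix function of $(y,e_t)$ applied to $e_t$.

Its derivative in $e$ at $(y_0,0)$ is $e\mapsto(e_{t+1}-Je_t)_t$. This is onto: solve forward for eigenvalues of modulus below $\lambda'$, and backward for the others. Its kernel has dimension less than $\dim\mathcal P-\dim\mathcal S$. By the implicit function theorem, the zero set is locally a $C^1$ manifold of dimension less than $\dim\mathcal P$. Its image under $(y,e)\mapsto y+e_0$ is null.

An orbit as in the statement has tails $e_t=w_{t_0+t}-y$ of arbitrarily small norm. It therefore enters one of finitely many such null sets. ∎

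**Lemma 6 (Shadowing).** *Let $\mathcal S\subset\mathcal P$ be compact submanifolds of a Euclidean space. Let $\mathcal T_l=\mathrm{id}-\eta_lG_l$ map $\mathcal P$ to $\mathcal P$ and $\mathcal S$ to $\mathcal S$, where $0<\eta_l\le1/10$ and $G_l\to G$ in $C^2$. Suppose $G=0$ on $\mathcal S$. Suppose also that, for $y\in\mathcal S$, the derivative $DG(y)$ is a symmetric operator on $T_y\mathcal P$ with kernel $T_y\mathcal S$ and all other eigenvalues in $(0,8]$.*

*Then there are $c,C>0$ and a neighborhood $\mathcal U$ of $\mathcal S$ with the following property. For large $l$, every $\mathcal T_l$-orbit $w_t$ starting in $\mathcal U$ has a companion $\mathcal T_l$-orbit $\bar w_t$ in $\mathcal S$ with*

$$|w_t-\bar w_t|\le C(1-c\eta_l)^t .$$

*Proof.* Let $\pi$ be the nearest-point projection onto $\mathcal S$. Put $y=\pi(w)$ and $\nu=w-y$. The projection $\nu'$ of $\nu$ onto $T_y\mathcal P$ is orthogonal to $T_y\mathcal S$, and $|\nu-\nu'|=O(|\nu|^2)$. We have

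$$\mathcal T_lw-\mathcal T_ly=\nu-\eta_l\big(DG(y)\nu'+o(|\nu|)\big)$$

uniformly as $l\to\infty$ and $\mathcal U$ shrinks. Thus $d_t=\operatorname{dist}(w_t,\mathcal S)$ satisfies $d_{t+1}\le(1-c\eta_l)d_t$.

Since $|\mathcal T_ly-y|=O(\eta_l)$, the vector $\mathcal T_lw-\mathcal T_ly$ is within $O(\eta_l|\nu|)$ of a normal vector to $\mathcal S$ at $\mathcal T_ly$. So $y_t=\pi(w_t)$ satisfies $|y_{t+1}-\mathcal T_ly_t|\le C\eta_ld_t$.

On $\mathcal S$ we have $G_l\to0$ in $C^1$. For large $l$, the map $\mathcal T_l$ is therefore a bijection of $\mathcal S$ whose inverse is $(1+c\eta_l/2)$-Lipschitz. Define $\bar w_s=\lim_{t\to\infty}\mathcal T_l^{-(t-s)}y_t$. The increments of this sequence sum to at most

$$\sum_{j\ge0}(1+c\eta_l/2)^{j+1}\,C\eta_l(1-c\eta_l)^jd_s\le C'd_s .$$

Hence the limit exists, $\bar w_{s+1}=\mathcal T_l\bar w_s$, and $|\bar w_s-w_s|\le(C'+1)d_s$. ∎

### D.2 Proof of Theorem 2(i)

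**Step 1: Strict saddles.** By Lemma 1 and (F2), every orbit converges to a critical point. There $D\mathcal T=I-\eta\operatorname{Hess}\ell$, with the Hessian taken in the canonical metric.

Differentiating $E$ term by term gives $|dE|\le4(|dX|+|dY|)$, and the same holds for $F$. So the Hessian eigenvalues lie in $[-8,8]$, and those of $D\mathcal T$ are positive.

Every component of $\mathcal P$ contains a critical point. By analyticity, $D\mathcal T$ is then invertible almost everywhere, and preimages of null sets are null. By (F3), the limit almost surely has a PSD Hessian.

**Step 2: The remaining critical points.** At such a point, rotate columns $i,j$ of $X$ and of $Y$. Up to a constant, $\ell$ becomes (2) for the corresponding block of $M$. Second-order criticality forces both terms of (2) to vanish, so $M$ is diagonal.

Suppose $u=(I-XX^\top)Ay_i\ne0$. Turning $x_i$ toward $u$ replaces $\theta_i$ by $\theta_i\cos s+|u|\sin s$. Criticality gives $\theta_i=0$, and then $\ell$ has negative curvature, a contradiction. The same argument applies to $y_i$. The point therefore lies in

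$$\mathcal S_\theta=\{w:\ Ay_i=\theta_ix_i,\ A^\top x_i=\theta_iy_i\ \text{ for all }i\}.$$

There are finitely many nonempty sets $\mathcal S_\theta$. Each consists of fixed points and is a product of Stiefel manifolds of frames in singular spaces and kernels. Call a column *active* if $\theta_i\ne0$, and *idle* otherwise.

**Step 3: The Hessian.** Take a curve through a point of $\mathcal S_\theta$, with column velocities $\xi_i,\zeta_i$. Then $\theta_i'=0$ and $\theta_i''=2\xi_i^\top A\zeta_i-\theta_i(|\xi_i|^2+|\zeta_i|^2)$.

For active $i$, write $\xi_i=\sum_j\Omega_{ji}x_j+\xi_i^\perp$ and $\zeta_i=\sum_j\Omega'_{ji}y_j+\zeta_i^\perp$. Here $\Omega,\Omega'$ are skew, and $\xi_i^\perp,\zeta_i^\perp$ are orthogonal to the active columns. With $A'=A-X\Theta Y^\top$ and all sums over active indices,

$$\begin{aligned}\ell''={}&\tfrac12\sum_{i<j}\Big[(\theta_i-\theta_j)^2(\Omega_{ij}+\Omega'_{ij})^2+(\theta_i+\theta_j)^2(\Omega_{ij}-\Omega'_{ij})^2\Big]\\&+\sum_i\Big[\theta_i^2(|\xi_i^\perp|^2+|\zeta_i^\perp|^2)-2\theta_i\,\xi_i^{\perp\top}A'\zeta_i^\perp\Big].\end{aligned}\tag{4}$$

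**Step 4: Convergence is always geometric.** Let the limit lie in $\mathcal S_\theta$ and have loss $\ell_*$. Write $\ell=\ell_1-\frac12\sum_{\rm idle}\theta_i^2$, where $\ell_1$ depends only on the active columns. Let $\mathcal S_1$ be the projection of $\mathcal S_\theta$ onto those columns.

The Hessian of $\ell_1$ is (4). Its kernel is given by the following conditions:

- $\Omega=\Omega'$, and $\Omega_{ij}=0$ unless $\theta_i=\theta_j$;
- $A'\zeta_i^\perp=\theta_i\xi_i^\perp$ and $A'^\top\xi_i^\perp=\theta_i\zeta_i^\perp$.

This kernel is exactly the tangent space of $\mathcal S_1$. If $\varrho$ is the distance of the active columns from $\mathcal S_1$, then near the limit

$$|\operatorname{grad}\ell_1|\ge c\varrho,\qquad|\ell_1-\ell_*|\le C\varrho^2 .$$

Along the orbit we have $\ell\ge\ell_*$, so the idle $\theta_i$ are $O(\varrho)$. Their gradients vanish at the limit, where $Ay_i=0$ and $A^\top x_i=0$. Hence $|\operatorname{grad}\ell|\ge c\varrho/2$, while $\ell-\ell_*\le C\varrho^2$.

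By Lemma 1, $\ell(w_t)-\ell_*$ decays geometrically. The step lengths are at most $2\sqrt{\eta(\ell(w_t)-\ell_*)}$, so $w_t$ also converges geometrically.

**Step 5: Non-strict saddles.** If $A'\ne0$, then fewer than $k$ columns are active, so some column $x_i$ is idle. Take a left singular vector of $A'$ with nonzero singular value. It is orthogonal to all columns of $X$. Moving $x_i$ along it is a direction in the kernel of (4) that is not tangent to $\mathcal S_\theta$.

So the eigenvalue $1$ of $D\mathcal T$ has multiplicity greater than $\dim\mathcal S_\theta$. Apply Lemma 5 for all rational $\lambda<1$. Together with Step 4, this shows that almost no orbit converges to such a set. Thus $f_t\to0$ almost surely.

**Step 6: The rate.** If $A'=0$, the kernel of (4) is $T\mathcal S_\theta$. In the canonical metric, the nonzero eigenvalues are the nonzero numbers among $(\theta_i\pm\theta_j)^2$, for $i<j$, and $\theta_i^2$. The last type occurs because $m>k$. The smallest is $\Delta_A^2$.

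The Hessian preserves the active–active, active–idle and remaining coordinate blocks. On each block the Frobenius metric is a multiple of the canonical one. So the Hessian is also symmetric in the Frobenius metric.

Consequently, $\operatorname{dist}(w_t,\mathcal S_\theta)$ contracts by a factor at most $1-\eta\Delta_A^2+o(1)$ per step. This gives $\limsup f_t^{1/t}\le(1-\eta\Delta_A^2)^2$. Strict inequality would give $|w_t-w_\infty|=O(\lambda^t)$ for some rational $\lambda<1-\eta\Delta_A^2$. By Lemma 5, that has probability zero. ∎

### D.3 Proof of Theorem 2(ii)

By part (i), the run on $A_0$ almost surely converges to a minimizer. There, the columns of $X$ with $|\theta_i|=s_j$, listed in order, equal $U_jO_j$. Here $U_j$ is the corresponding block of $U$ and $O_j\in\mathsf O(k_j)$.

Rotating the left and right singular spaces of $s_j$ together preserves $A_0$ and the initial law. It multiplies $O_j$ on the left by the rotation. Hence $(O_j)_j$ is Haar distributed on $\prod_j\mathsf O(k_j)$.

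Take $S=\operatorname{diag}(1,-1)/\sqrt2$ in the block of $s$, and $\delta=\Delta/\sqrt2$. Since $\mathcal K$ consists of diagonal matrices, $\beta(S)\ge|\sin2\phi|$ for a uniform angle $\phi$. So

$$\mathbb P(\beta(S)>b)\ge1-\tfrac2\pi\arcsin b\ge1-b.$$

Now apply Lemma 4 with $h=4\eta$, and Fatou's lemma. ∎

### D.4 Proof of Theorem 2(iii)

For a diagonal matrix $H$, the *Jacobi iteration* on the orthogonal group is RGD with the polar retraction for $\ell_H(O)=\frac12\|\mathsf{off}(O^\top HO)\|_F^2$. Its Frobenius gradient is $O[\operatorname{diag}M,M]$, where $M=O^\top HO$. Let $\operatorname{spr}H$ be the largest difference between diagonal entries of $H$.

**Lemma 7.** *Consider a sequence of iterations $\mathcal T_l$ with losses $\ell_l$, of either of the following types:*

*(a) Jacobi iterations of a fixed size, with $\eta_l(\operatorname{spr}H_l)^2\to0$;*

*(b) Algorithm 1 with the diagonal core, $\eta_l=\eta$, and targets $U\Sigma_lV^\top$, where the diagonal matrices $\Sigma_l$ converge to $\Sigma_0\succ0$.*

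*There are a subsequence and a null set such that, for every $w$ outside that set and all starting points $w^l\to w$,*

$$\limsup_l\ \sup_t\ \eta_l\,t\,\ell_l(\mathcal T_l^tw^l)<\infty .$$

*Proof.* We prove (a) by induction on the size, and then (b) by the same argument. In (a), the claim is trivial if infinitely many $H_l$ are scalar, which covers size one.

**The limit dynamics.** In (a), replacing $(H,\eta)$ by $(cH+c'I,\eta/c^2)$ changes neither the iteration nor $\eta\ell_H$. So we may assume that the entries of $H_l$ have minimum $0$ and maximum $1$, that $\eta_l\to0$, and that $H_l\to H_0$.

On bounded intervals of rescaled time $\eta_lt$, the orbits converge to the gradient flow of $\ell_{H_0}$. By (2), critical points with non-diagonal $M$ are strict saddles. By (F2) and (F3), almost every trajectory converges to one of finitely many manifolds $\mathcal S=\{O:O^\top H_0O=\Theta\}$. The Hessian there is $\sum_{i\ne j}(\theta_i-\theta_j)^2\Omega_{ij}^2$, with kernel $T\mathcal S$.

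In (b), the limit dynamics is Algorithm 1 on $U\Sigma_0V^\top$. By Appendix D.2, almost every orbit converges to a manifold $\mathcal S=\mathcal S_\theta$ of minimizers, with Hessian as in Step 6.

**The dynamics on $\mathcal S$.** Let $k_j$ be the multiplicities of $H_0$ or $\Sigma_0$. A point of $\mathcal S$ is described by frames $O_j\in\mathsf O(k_j)$, together with the idle columns in (b).

In (b), the matrix $M$ for the $l$-th target is symmetric and block diagonal on $\mathcal S$, with $E=X[\Theta,M]$ and $F=Y[\Theta,M]$. The idle columns stay fixed. So in both cases $\mathcal T_l$ preserves $\mathcal S$. It acts there by separate Jacobi iterations for the blocks of $H_l$ or $\Sigma_l$, and $\ell_l$ is the sum of their losses.

The spreads of these blocks tend to zero. In (a), the blocks are also strictly smaller than $H_l$. We may therefore apply (a) to each block, passing to successive subsequences.

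As in Appendix D.3, the frames of the limit point $w_\infty$ are Haar distributed when $w$ is uniform. So for almost every $w$, they avoid the null sets supplied by (a).

**Transfer to the original orbit.** Fix such a $w$ and write $w_t^l=\mathcal T_l^tw^l$. The hypotheses of Lemma 6 hold for large $l$. Choose a rescaled time $s$ at which the limit orbit lies in $\mathcal U$, and put $t_l=\lceil s/\eta_l\rceil$. Lemma 6 gives a companion orbit $\bar w_t^l\in\mathcal S$ for $t\ge t_l$.

We claim that $\bar w_{t_l}^l\to w_\infty$. Fix $s'>s$. Between rescaled times $s$ and $s'$, the companion moves by $o(1)$, since $G_l\to0$ on $\mathcal S$. At time $s'$, it is within $Ce^{-c(s'-s)}$ of $w^l_t$, which converges to the limit orbit. Letting $l\to\infty$ and then $s'\to\infty$ proves the claim.

It follows from (a) that $\eta_l(t-t_l)\ell_l(\bar w_t^l)$ is bounded uniformly in $t\ge t_l$ and large $l$. Each $\sqrt{\ell_l}$ is the norm of a smooth map, and these maps are uniformly Lipschitz. Hence

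$$\ell_l(w_t^l)\le2\ell_l(\bar w_t^l)+C(1-c\eta_l)^{2(t-t_l)} .$$

The last term also stays bounded after multiplication by $\eta_l(t-t_l)$. Since $\eta_lt_l\le s+1$ and the losses are bounded, the lemma follows. ∎

Suppose Theorem 2(iii) fails. Then there are targets $A_l$ with $\sigma_k(A_l)\ge1/\kappa$ and $\mathbb P(\sup_ttf_t>l)>1-p$. By invariance of the initial law and compactness, we may assume $A_l=U\Sigma_lV^\top$ with $\Sigma_l\to\Sigma_0\succ0$. Lemma 7(b), with $w^l=w$, makes these probabilities tend to zero along a subsequence. This is a contradiction. ∎

## E Proofs for the Symmetric Core

### E.1 Initialization

Let $A=U\Sigma V^\top$. Then $\lambda_0\ge\sigma_k(U^\top X_0)\,\sigma_k(V^\top\tilde Y_0)/\kappa$, which is almost surely positive.

Write $X_0=Z(Z^\top Z)^{-1/2}$ with $Z$ Gaussian, so that $\sigma_k(U^\top X_0)\ge\sigma_k(U^\top Z)/\|Z\|$. Since $\mathbb E\|Z\|\le2\sqrt m$, Markov's inequality and (F4) give

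$$\sigma_k(U^\top X_0)\ge\frac{\tau^2(r-k+1)}{2e\sqrt{rm}}$$

with probability at least $1-2\tau$. The same argument for $\tilde Y_0$ proves the stated bound on $\lambda_0$.

The algorithm commutes with multiplying $X$ and $Y$ on the right by a common orthogonal matrix. So we may assume $M_0=\operatorname{diag}(\Lambda,0)$, with $\Lambda\succ0$ of size $k$. Both $U^\top X_0$ and $V^\top Y_0$ have rank $k$. Hence the last $r-k$ columns of $X_0$ and $Y_0$ lie in $\ker A^\top$ and $\ker A$.

These columns never move, and the first $k$ columns follow the algorithm with $r=k$. We assume $r=k$ from now on.

### E.2 Growth of the Smallest Eigenvalue

Drop the index $t$ and put

$$N=\mathsf{Skew}(M),\qquad B_X=(I-XX^\top)AY,\qquad B_Y=(I-YY^\top)A^\top X.$$

**Lemma 8.** *If $\lambda=\lambda_{\min}(\Theta)>0$ and $\eta\le\min\{\lambda,1/4\}$, then*

$$\lambda^+\ge\lambda+\tfrac12\eta\lambda^2(1/\kappa-\lambda)-4\eta(f-f^+).$$

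*Proof.* Define

$$K=\tfrac12(Y^\top A^\top AY+X^\top AA^\top X)-\Theta^2=N^\top N+\tfrac12(B_X^\top B_X+B_Y^\top B_Y).$$

The two expressions show that $0\preceq K\preceq I$. For every vector $x$,

$$x^\top\Theta x=(A^\top Xx)^\top A^\dagger(AYx)\le\tfrac\kappa2\big(|A^\top Xx|^2+|AYx|^2\big).$$

Thus $K\succeq\Theta/\kappa-\Theta^2$. Also $\lambda\le\sigma_k(M)\le1/\kappa$.

Direct expansion gives

$$-E^\top AY-X^\top AF=\Theta Y^\top A^\top AY+X^\top AA^\top X\Theta-2M\Theta M.$$

Since $\mathsf{Sym}(M\Theta M)=\Theta^3-N^\top\Theta N$, Lemma 1 yields

$$\Theta^+=\Theta+\eta(K\Theta+\Theta K)+2\eta N^\top\Theta N+\mathsf{Sym}(\Xi).$$

Put $\Theta'=\Theta-\lambda I$ and $J=I+\eta K$. Using $K\Theta'K\preceq K$, $\eta\le\lambda$ and $JKJ\preceq2K$, we get

$$\begin{aligned}\Theta+\eta(K\Theta+\Theta K)&=\lambda I+2\eta\lambda K+J\Theta'J-\eta^2K\Theta'K\\&\succeq\lambda I+J\big(\Theta'+\tfrac12\eta\lambda K\big)J .\end{aligned}$$

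The function $\theta\mapsto\theta-\lambda+\frac12\eta\lambda(\theta/\kappa-\theta^2)$ is increasing on $[\lambda,1]$. Therefore

$$\Theta'+\tfrac12\eta\lambda K\succeq\tfrac12\eta\lambda^2(1/\kappa-\lambda)I\succeq0.$$

To finish, use $J^2\succeq I$, $N^\top\Theta N\succeq0$ and $\|\Xi\|\le\eta^2g^2\le4\eta(f-f^+)$. ∎

### E.3 Proof of Theorem 3

**Phase I: $\lambda_t$ reaches $1/(2\kappa)$.** Put

$$u_t=\frac{\lambda_t^2(1/\kappa-\lambda_t)}{16k},\qquad v_t=\frac{f_t-f_{t+1}}{2k}.$$

Since $f_0\le k/2$, we have $\sum_tv_t\le1/4$. Lemma 8 gives $\lambda_{t+1}\ge\lambda_t(1+u_t)(1-v_t)$. By induction $\lambda_t$ stays positive, so the steps are admissible and the method satisfies Definition 1.

The sequence $\nu_t=\lambda_t/\prod_{s<t}(1-v_s)$ satisfies $\frac34\nu_t\le\lambda_t\le\nu_t$ and $\nu_{t+1}\ge\nu_t(1+u_t)$. While $\nu_t\le2/(3\kappa)$, we have $u_t\ge\nu_t^2/(100k\kappa)$. Using $(1+u)^{-2}\le1-u$ for $0\le u\le1/2$, we obtain

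$$\nu_{t+1}^{-2}\le\nu_t^{-2}-\frac1{100k\kappa}.$$

So after at most $100k\kappa/\lambda_0^2+1$ steps, $\nu_t>2/(3\kappa)$. From then on, $\lambda_t\ge1/(2\kappa)$.

**Phase II: the loss reaches $\kappa^{-2}$.** Let $\Gamma=\|N\|_F^2+\|B_X\|_F^2+\|B_Y\|_F^2$. The gradients are

$$-E=B_X\Theta+X(N\Theta+\Theta N),\qquad-F=B_Y\Theta-Y(N\Theta+\Theta N).$$

Hence $g^2\ge\lambda^2\Gamma$.

Since $A$ and $M$ both have rank $k$, we have $(I-XX^\top)A(I-YY^\top)=B_XM^{-1}B_Y^\top$. Moreover, $\|M^{-1}\|\le1/\lambda\le2\kappa$. It follows that

$$2f=\Gamma+\|B_XM^{-1}B_Y^\top\|_F^2\le\Gamma+\kappa^2\Gamma^2 ,$$

so $\Gamma\ge\min\{f,\sqrt f/\kappa\}$. Lemma 1 now gives

$$f_t-f_{t+1}\ge\frac{\min\{f_t,\sqrt{f_t}/\kappa\}}{256k\kappa^3}.\tag{5}$$

While $f_t>\kappa^{-2}$, the quantity $\sqrt{f_t}$ drops by at least $1/(512k\kappa^4)$ per step. This phase lasts at most $512k^{3/2}\kappa^4+1$ steps.

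**Phase III: linear convergence.** Once $f_t\le\kappa^{-2}\le1$, inequality (5) contracts the loss by a factor $1-1/(256k\kappa^3)$ per step. At most $256k\kappa^3\log(1/\epsilon)+1$ further steps are needed. Adding the three phases proves the theorem. ∎

**Proof of Corollary 1.** Theorem 3 with $r=k$ and $\tau=1/12$ gives a uniformly linear method with $d=k(k+1)/2$. For smaller $d$, apply Theorem 1 with $A_0=\frac34UV^\top$ and $p=2/5$. ∎
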